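\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\R}{\mathsf{R}}

\begin{document}
\title{A Short Proof of the Finite Blocklength Achievability Bound for Integrated Sensing and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends a message over a finite-alphabet memoryless channel with an i.i.d.\ state, which it estimates from a feedback signal. We give a short proof of the bound of Nikbakht, Wigger, Shamai, and Poor on the rate achievable at a given blocklength, expected distortion, and average error probability. All constants are unchanged. The codewords are drawn from consecutive quantiles of the sensing cost, so every codebook meets the distortion constraint, and a union bound and the Berry--Esseen inequality finish the proof. This yields a single deterministic code, whereas the original argument bounds two ensemble averages. Separately, we show that the matching second-order expansion stated in that work does not hold in general.
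\end{abstract}

\section{Introduction}
In integrated sensing and communication (ISAC), one waveform both carries a message and probes the channel. For memoryless channels with i.i.d.\ states, the sensing requirement acts as an input cost \cite{Zhang,Kobayashi}, and the tradeoff between rate and distortion at vanishing error probability is known \cite{Kobayashi,Ahmadipour}. Nikbakht, Wigger, Shamai, and Poor \cite{NWSP} took the problem to finite blocklengths. For finite alphabets, their Theorem~1 gives an explicit rate at which a prescribed expected distortion and average error probability can both be met.

Their proof draws an i.i.d.\ codebook, imports a threshold bound from \cite{PPV}, and averages both the error probability and the distortion over the ensemble. Some codebook then has small error and some codebook has small distortion. The two need not coincide, and the theorem leaves no slack in the distortion with which to reconcile them. The short one-shot methods of \cite{Yassaee,Li} also bound ensemble averages, so they leave the same step open. Constant-composition codes \cite{Kostina} avoid it, but require the method of types and lead to a different bound.

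We prove the theorem by changing the ensemble. Sort the input words by cost and cut their distribution into $\M$ slices of equal probability. Draw one codeword from each slice, except that the most expensive slice gives way to the cheapest word. The distortion constraint then holds for every codebook, by monotonicity. The receiver uses the cheapest word as its default decision, so the substitution adds nothing to the error bound. The only result quoted in the proof is the Berry--Esseen inequality, whose constant is part of the statement.

Sorting, slicing, and charging each slice to its neighbor is a rounding device from bin packing and scheduling \cite{Vega,Shmoys}. The threshold decoder and the form of the error bound go back to Feinstein and Shannon \cite{Feinstein,Shannon}; see also \cite{PPV}. Our contribution is to combine them through the default codeword.

We also explain why the second-order expansion in \cite[Proposition~1]{NWSP} cannot be reproved. The strong converse is known to fail when a cost is averaged over the messages \cite{Polyanskiy,Kostina,Yang,Truong,Mahmood}, and the same happens here.

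\section{Problem Setup}
We use the model of \cite{NWSP}. All alphabets are finite and logarithms are to base $2$. The message $M$ is uniform on $\{0,\ldots,\M-1\}$. The states $S_1,\ldots,S_n$ are i.i.d.\ with pmf $P_S$ and independent of $M$. At time $i$ the input is $X_i=f_i(M,Z^{i-1})$, and a memoryless channel $W(y,z|x,s)$ delivers $Y_i$ to the receiver and $Z_i$ to the transmitter. We write $P_{Z|XS}$ for the $Z$-marginal of $W$, and
\begin{equation}
P_{Y|X}(y|x):=\sum_{s,z}P_S(s)W(y,z|x,s).
\end{equation}
The receiver outputs $\hat M=g(Y^n)$ and the transmitter outputs $\hat S^n=h(X^n,Z^n)$. For a bounded distortion function $d$, the two performance measures are
\begin{equation}
\epsilon^{(n)}:=\Pr[\hat M\ne M],\qquad
\Delta^{(n)}:=\frac1n\sum_{i=1}^n\E[d(S_i,\hat S_i)].
\end{equation}

\begin{definition}\label{def}
A triple $(\R,\D,\epsilon)$ is \emph{achievable} at blocklength $n$ if some deterministic maps $f_1,\ldots,f_n,g,h$ give $\M\ge 2^{n\R}$, $\epsilon^{(n)}\le\epsilon$, and $\Delta^{(n)}\le\D$.
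\end{definition}

\section{Optimal Estimator}
Let $\hat s^*(x,z)$ minimize $\sum_sP_S(s)P_{Z|XS}(z|x,s)d(s,\hat s)$ over $\hat s$. Define the \emph{cost} of an input letter by
\begin{equation}\label{eq:cost}
c(x):=\sum_{s,z}P_S(s)P_{Z|XS}(z|x,s)\,d(s,\hat s^*(x,z)),
\end{equation}
and put $c(x^n):=\frac1n\sum_ic(x_i)$ and $\D_{\min}:=\min_xc(x)$. By definition, sending a fixed word $x^n$ and applying $\hat s^*$ to each symbol gives expected distortion $c(x^n)$. The proof of Theorem~\ref{th1} needs nothing more.

For the discussion of converses, we recall that every code satisfies
\begin{equation}\label{eq:opt}
\Delta^{(n)}\ge\E[c(X^n)]\ge\D_{\min}
\end{equation}
\cite[Lemma~1]{Ahmadipour}. Indeed, given $(M,Z^n)$, the pmf of $S_i$ is proportional to $P_S(s)P_{Z|XS}(Z_i|X_i,s)$, so $\hat s^*(X_i,Z_i)$ is an optimal estimate. Its expected distortion is $\E[c(X_i)]$ because $S_i$ is independent of $X_i$.

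\section{Main Results}
For $(X,Y)\sim P_XP_{Y|X}$, let
\begin{equation}
i(x;y):=\log\frac{P_{Y|X}(y|x)}{P_Y(y)}
\end{equation}
and $i(x^n;y^n):=\sum_ti(x_t;y_t)$. The mean of $i(X;Y)$ is $I(X;Y)$. We denote its variance by $\mathsf V$ and its third absolute central moment by $\mathsf T$. The standard Gaussian tail function is $\mathbb Q$.

\begin{theorem}[{Achievability Bound \cite[Theorem~1]{NWSP}}]\label{th1}
Fix $n\ge1$, $\mathsf K>0$, and a pmf $P_X$ with $\mathsf V>0$. Let
\begin{equation}
\beta_u:=\frac1{n^{\mathsf K}}+\frac{0.7975\,\mathsf T}{\sqrt{n\mathsf V^3}},
\end{equation}
and suppose that $0<\epsilon-\beta_u<1$. Then $(\R,\D,\epsilon)$ is achievable at blocklength $n$ whenever
\begin{align}
\R&\le I(X;Y)-\sqrt{\frac{\mathsf V}{n}}\,\mathbb Q^{-1}(\epsilon-\beta_u)-\mathsf K\frac{\log n}{n},\label{eq:R}\\
\D&\ge\E[c(X)].\label{eq:D}
\end{align}
\end{theorem}
\begin{IEEEproof}
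The proof is in Section~\ref{sec:proof}.
\end{IEEEproof}

The conditions on $\mathsf V$ and $\epsilon-\beta_u$ say only that \eqref{eq:R} is defined, and are implicit in \cite{NWSP}.

The rest of this section concerns converses and plays no part in the proof of Theorem~\ref{th1}. Let $\R_{\max}(\D,\epsilon,n)$ be the supremum of the achievable rates, and let
\begin{equation}
\mathsf C(\D):=\max_{P_X:\,\E[c(X)]\le\D}I(X;Y).
\end{equation}
The expansion in \cite[Proposition~1]{NWSP} would imply $\R_{\max}(\D,\epsilon,n)\to\mathsf C(\D)$ for fixed $\epsilon$. The actual limit is the analogue of the Gaussian results in \cite[Theorem~77]{Polyanskiy} and \cite{Truong}.

\begin{proposition}\label{prop}
For $\D>\D_{\min}$ and $0<\epsilon<1$,
\begin{equation}
\lim_{n\to\infty}\R_{\max}(\D,\epsilon,n)=\mathsf C(\D_\epsilon),
\end{equation}
where $\D_\epsilon:=\D_{\min}+(\D-\D_{\min})/(1-\epsilon)$.
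\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{app}.
\end{IEEEproof}

Section~\ref{sec:binary} gives a channel with $\mathsf C(\D_\epsilon)>\mathsf C(\D)$.

\begin{remark}
Proposition~\ref{prop} does not contradict the converse \cite[Theorem~2]{NWSP} as printed. Its hypothesis is that, for every $P_X$ obeying \eqref{eq:D} and \emph{every} $\delta>0$, the rate is at least an expression containing $-(\log\delta)/n$. Where defined, that expression tends to $+\infty$ as $\delta\downarrow0$. The hypothesis can thus hold only if no $P_X$ obeys \eqref{eq:D}, that is, if $\D<\D_{\min}$. The conclusion, that the triple is not achievable, then follows from \eqref{eq:opt}.
\end{remark}

\section{Comparisons and Examples}
\subsection{I.I.D.\ Codebooks}
The proof in \cite[Section~VI]{NWSP} quotes a bound for the maximum information density decoder and evaluates it by a change of measure. Below, both steps are replaced by two applications of one inequality, \eqref{eq:slice}. The rounding of $2^{n\R}$ to an integer is covered as well.

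The larger saving is in passing from the ensemble to a code. For i.i.d.\ codebooks, the usual remedies change the statement. Mixing two codebooks needs common randomness, which Definition~\ref{def} does not provide. Replacing all codewords of cost above $\D$, as in \cite{PPV}, adds $\Pr[c(X^n)>\D]$ to the error bound. This term tends to $1/2$ if \eqref{eq:D} is tight and $c(X)$ is not constant. Moving to a cheaper $P_X$ changes the right-hand side of \eqref{eq:R}. With the sliced ensemble only the error probability is averaged, and no remedy is needed.

\subsection{Binary Channel with Multiplicative Bernoulli State}\label{sec:binary}
Take the example $Z=Y=SX$ of \cite{NWSP}, with binary $X$, uniform binary $S$, and Hamming distortion. Here $c(0)=1/2$ and $c(1)=0$. Write $\alpha:=P_X(1)$.

First, two ensemble averages need not be attained together. Let $n=1$, $\M=2$, and $\alpha=3/4$. Under optimal decoding, the i.i.d.\ ensemble has mean distortion $1/8$ and mean error probability $13/32$. The only codebook with distortion at most $1/8$ is $(1,1)$, and its error probability is $1/2$.

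Second, $I(X;Y)=H_b(\alpha/2)-\alpha$, where $H_b$ is the binary entropy function. This is strictly decreasing for $\alpha\ge2/5$, and \eqref{eq:D} reads $\alpha\ge1-2\D$. Hence
\begin{equation}
\mathsf C(\D)=H_b(1/2-\D)-1+2\D,\qquad 0\le\D\le3/10,
\end{equation}
which is strictly increasing. So $\mathsf C(\D_\epsilon)>\mathsf C(\D)$ for all $0<\D<3/10$ and $0<\epsilon<1$. By Proposition~\ref{prop}, the expansion in \cite[Proposition~1]{NWSP} fails there in its leading term.

\section{Proof of Theorem~\ref{th1}}\label{sec:proof}
If $\R\le0$, a single codeword of least cost suffices. Otherwise set
\begin{equation}
\M:=\lceil2^{n\R}\rceil\ge2,\qquad \gamma:=n\R+\mathsf K\log n.
\end{equation}
Discard the letters with $P_X(x)=0$ or $P_Y(y)=0$. In this section, $(X^n,Y^n)$ denotes $n$ i.i.d.\ copies of $(X,Y)$.

\subsection{Codebook Generation}
Lay the words $x^n$ along $[0,1)$ in order of nondecreasing cost, giving each a half-open interval of length $P_{X^n}(x^n)$. Let $\phi(u)$ be the word at position $u$. Thus $c(\phi(u))$ is nondecreasing, and $\phi$ maps the uniform distribution to $P_{X^n}$.

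Put $U_0:=0$, and draw $U_1,\ldots,U_{\M-1}$ independently, with $U_m$ uniform on $[\frac{m-1}{\M},\frac m{\M})$. The codewords are $X^n(m):=\phi(U_m)$. For every function $F\ge0$,
\begin{align}
\sum_{m=1}^{\M-1}\E[F(X^n(m))]&=\M\int_0^{1-1/\M}F(\phi(u))\,du\notag\\
&\le\M\,\E[F(X^n)].\label{eq:slice}
\end{align}

\subsection{Encoding and Estimation}
Message $m$ is sent as $X^n(m)$, and the states are estimated symbol by symbol with $\hat s^*$.

\subsection{Decoding}
On output $y^n$, an index $j\in\{1,\ldots,\M-1\}$ \emph{passes} if $i(X^n(j);y^n)>\gamma$. The receiver declares the smallest index that passes, and declares $0$ if none does.

\subsection{Error Analysis}
Message $m$ can be decoded wrongly only if
\begin{itemize}
\item[(a)] $m\ne0$ and $m$ does not pass, or
\item[(b)] $m\ne1$ and some index $j\ne m$ passes.
\end{itemize}
Apply \eqref{eq:slice} to $F(x^n)=\Pr[i(X^n;Y^n)\le\gamma\mid X^n=x^n]$. It shows that the probabilities of (a), summed over $m$, are at most $\M\,\Pr[i(X^n;Y^n)\le\gamma]$.

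For fixed $y^n$, the function $F(x^n)=2^{i(x^n;y^n)}$ has $\E[F(X^n)]=1$. Markov's inequality and \eqref{eq:slice} therefore give
\begin{equation}
\sum_{j=1}^{\M-1}\Pr[i(X^n(j);y^n)>\gamma]\le\M2^{-\gamma}.
\end{equation}
When $m$ is sent, the output is independent of the other codewords. So (b) has probability at most $\M2^{-\gamma}$ for each of the $\M-1$ messages $m\ne1$. Adding up and dividing by $\M$ bounds the mean error probability of the ensemble. Hence some codebook has
\begin{equation}\label{eq:error}
\epsilon^{(n)}\le\Pr[i(X^n;Y^n)\le\gamma]+(\M-1)2^{-\gamma}.
\end{equation}

The last term is at most $n^{-\mathsf K}$, since $\M-1<2^{n\R}$. For the i.i.d.\ sum $i(X^n;Y^n)$, the Berry--Esseen inequality with van Beek's constant \cite{Beek} states that, for all real $t$,
\begin{multline}
\Big|\Pr\big[i(X^n;Y^n)\le nI(X;Y)-t\sqrt{n\mathsf V}\big]-\mathbb Q(t)\Big|\\
\le\frac{0.7975\,\mathsf T}{\sqrt{n\mathsf V^3}}.
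\end{multline}
With $t=\mathbb Q^{-1}(\epsilon-\beta_u)$, condition \eqref{eq:R} says that $\gamma\le nI(X;Y)-t\sqrt{n\mathsf V}$. Thus \eqref{eq:error} gives $\epsilon^{(n)}\le\mathbb Q(t)+\beta_u=\epsilon$.

\subsection{Expected Distortion}
Since $U_m\le m/\M$ and $c(\phi(u))$ is nondecreasing, the distortion of \emph{every} codebook is at most a lower Riemann sum:
\begin{align}
\Delta^{(n)}&\le\frac1{\M}\sum_{m=0}^{\M-1}c\big(\phi(m/\M)\big)\notag\\
&\le\int_0^1c(\phi(u))\,du=\E[c(X)]\le\D.\label{eq:dist}
\end{align}
In particular, this holds for the codebook chosen in \eqref{eq:error}, which proves the theorem.\hfill$\blacksquare$

\section{Conclusions}
Drawing codewords from consecutive cost quantiles proves the achievability bound of \cite{NWSP}, with its original constants, for a deterministic code whose encoder ignores the feedback. The derivations of \eqref{eq:error} and \eqref{eq:dist} treat the block as a single channel use. They show that on any finite channel, Shannon's bound can be met by a code whose average cost is at most that of the input distribution. Proposition~\ref{prop} gives the limiting rate for fixed $0<\epsilon<1$ and $\D>\D_{\min}$. We have not determined the second-order term.

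\appendices
\section{Proof of Proposition~\ref{prop}}\label{app}
The lower bound uses the padding construction of \cite{Polyanskiy,Yang}. The upper bound adds Markov's inequality to the standard converse for a per-codeword cost \cite{Kostina,Mahmood}. The function $\mathsf C$ is concave and nondecreasing on $[\D_{\min},\infty)$, and hence continuous at $\D_\epsilon$.

\emph{Lower bound.} Rate $0$ is achievable, so assume $\mathsf C(\D_\epsilon)>0$. Take $\D'\in(\D,\D_\epsilon)$ and $0<\R<\mathsf C(\D')$. The bounds \eqref{eq:error} and \eqref{eq:dist} hold for any $\gamma$ and do not require $\mathsf V>0$. Apply them at distortion $\D'$, with a pmf attaining $\mathsf C(\D')$ and with $\gamma=n(\R+\mathsf C(\D'))/2$. By the weak law of large numbers, we obtain codes with $\M=\lceil2^{n\R}\rceil$ messages, distortion at most $\D'$, and vanishing error probability.

Let $\theta:=(\D-\D_{\min})/(\D'-\D_{\min})\in(1-\epsilon,1)$. Enlarge the message set to size $\lceil\M/\theta\rceil$, send each new message as a word of cost $\D_{\min}$, and keep the decoder. The distortion is at most $\D_{\min}+\theta(\D'-\D_{\min})=\D$, and the error probability tends to $1-\theta<\epsilon$. Now let $\R\uparrow\mathsf C(\D')$ and $\D'\uparrow\D_\epsilon$.

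\emph{Upper bound.} Let $\lambda\ge0$ be the slope of a supporting line of $\mathsf C$ at $\D_\epsilon$. Let $P_X^*$ attain $\mathsf C(\D_\epsilon)$, with output pmf $P_Y^*$. Then $P_X^*$ maximizes $I(X;Y)-\lambda\E[c(X)]$ over all pmfs, and the maximum is $\mathsf C(\D_\epsilon)-\lambda\D_\epsilon$. The derivative at $P_X^*$ toward the point mass at any $x$ is nonpositive, which reads
\begin{equation}\label{eq:kkt}
\sum_yP_{Y|X}(y|x)\log\frac{P_{Y|X}(y|x)}{P_Y^*(y)}
\le\mathsf C(\D_\epsilon)+\lambda(c(x)-\D_\epsilon).
\end{equation}

Take any code, possibly using feedback, with $\epsilon^{(n)}\le\epsilon$ and $\Delta^{(n)}\le\D$. For its inputs and outputs, put
\begin{equation}
L:=\sum_{i=1}^n\log\frac{P_{Y|X}(Y_i|X_i)}{P_Y^*(Y_i)}.
\end{equation}
Fix $\D''>\D_\epsilon$ and consider the events
\begin{align*}
\mathcal E_1&:=\{L>n\mathsf C(\D_\epsilon)+n\lambda(c(X^n)-\D_\epsilon)+n^{2/3}\},\\
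\mathcal E_2&:=\{\hat M=M,\ L\le\log\M-n^{2/3}\},\\
\mathcal E_3&:=\{c(X^n)\ge\D''\}.
\end{align*}

Given $(M,Y^{i-1},Z^{i-1})$, the mean of the $i$th term of $L$ is the left-hand side of \eqref{eq:kkt} at $x=X_i$. The centered terms are martingale differences, bounded by a constant that does not depend on the code. Chebyshev's inequality gives $\Pr[\mathcal E_1]=O(n^{-1/3})$.

Next, each possible outcome $(m,y^n,z^n)$ has probability
\begin{equation}
\frac{2^L}{\M}\prod_{i=1}^nP_Y^*(y_i)P_{Z|XY}(z_i|x_i,y_i),
\end{equation}
where $x_i=f_i(m,z^{i-1})$ and $P_{Z|XY}$ is induced by $P_S$ and $W$ (and is an arbitrary pmf where undefined). On $\mathcal E_2$ we have $m=g(y^n)$ and $2^L/\M\le2^{-n^{2/3}}$. Summing over $z_n,\ldots,z_1$ in this order, and then over $y^n$, gives $\Pr[\mathcal E_2]\le2^{-n^{2/3}}$.

Finally, \eqref{eq:opt} and Markov's inequality give
\begin{equation}
\Pr[\mathcal E_3]\le\frac{\D-\D_{\min}}{\D''-\D_{\min}}<1-\epsilon.
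\end{equation}

For all large $n$, uniformly over the codes, some outcome therefore has $\hat M=M$ and lies in none of the three events. At that outcome,
\begin{equation}
\frac{\log\M}{n}\le\mathsf C(\D_\epsilon)+\lambda(\D''-\D_\epsilon)+2n^{-1/3}.
\end{equation}
Letting $n\to\infty$ and then $\D''\downarrow\D_\epsilon$ completes the proof.\hfill$\blacksquare$

\end{document}
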